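\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{define}[theorem]{Definition}
\newtheorem{example}{Example}

\newcommand{\T}{\mathcal{T}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\D}{\mathbf{D}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\Vars}{\mathit{Vars}}
\newcommand{\inter}{\mathit{int}}
\newcommand{\mods}{\mathit{mod}}
\newcommand{\twoAMC}{\mathrm{2AMC}}
\newcommand{\Eval}{\mathrm{Eval}}

\title{A Short Proof of Tractable Second Level Algebraic Model Counting
on $\X$-Deterministic $\X/\D$-First Circuits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
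Second Level Algebraic Model Counting (2AMC) aggregates over inner variables in one semiring, transforms the result, and aggregates over outer variables $\X$ in another. The main theorem of Kiesel, Totis and Kimmig states that, at unit cost per operation, 2AMC is tractable on sd-DNNFs that are $\X$-first modulo definability, if the transformation is a homomorphism on the monoid generated by the observable values. We give a short, self-contained proof for circuits that are $\X$-deterministic. This condition expresses the rule, described in that paper but missing from its formal definition, that the circuit branches only on outer or defined variables while outer variables remain. It cannot be omitted: the statement is otherwise false unless $\mathrm{P}=\mathrm{NP}$, and on every circuit that violates it, bottom-up evaluation fails for some instance. Our proof multiplies the circuit out and observes that in each satisfiable term at most one factor has more than one model.
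\end{abstract}

\section{Introduction}

Many tasks in quantitative logic programming aggregate twice. Maximum a posteriori inference sums over some variables and maximizes over the others, and decision-theoretic programs maximize an expected utility. A single aggregation is an instance of algebraic model counting (AMC) and takes one pass over an sd-DNNF circuit \citep{kimmig2017}. For two aggregations, \citet{kiesel2022} introduced 2AMC, in which a transformation $t$ carries values from an inner to an outer semiring.

The usual way to make such tasks tractable is to place the outer variables $\X$ first in the circuit, which can increase its size exponentially. The main result of \citet[Theorem~12]{kiesel2022} relaxes this to \emph{$\X/\D$-firstness}: an inner variable may occur early wherever it is \emph{defined} by $\X$. In return, $t$ must preserve products, but only products of certain \emph{observable} values. Their argument moves defined variables to the outer level one at a time, creating a new 2AMC instance with each move. It repeats this after conditioning on outer variables, and ends in a separate theorem about $\X$-first circuits.

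The closest later work is that of \citet{wang2024}. They noticed that the formal definition of $\X$-firstness does not restrict how or-nodes branch, proved that 2AMC is \#P-hard under that definition, and identified \emph{$\X$-determinism} as the missing condition. With it, they obtain linear time for $\X$-first sd-DNNFs, and they can drop firstness when $t$ preserves all products. Their proofs compose circuit algorithms for aggregation, product and elementwise mapping, and track the properties that each algorithm maintains. Their mapping theorem requires either that $t$ preserves all products or that every product in the circuit has a factor $0$ or $1$. Neither follows from $\X/\D$-firstness and the condition on observable values.

In this paper, we prove the theorem directly, without auxiliary instances, induction on defined variables, or a calculus of circuit operations. We expand the circuit into \emph{proof trees}. This is a standard device, also known as certificates or complete subcircuits \citep{bova2014,choi2017}, and \citet{kiesel2022} use it for the $\X$-first case. Our addition is the observation that it also handles definability: if the trees are cut off where the outer variables end, then at most one leaf of a satisfiable tree has more than one model. The weight of every leaf is then a product of observable values.

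The paper contains the following results.
\begin{itemize}
\item We prove that 2AMC takes linearly many operations on $\X$-deterministic $\X/\D$-first sd-DNNFs, if $t$ is a homomorphism on the monoid generated by the observable values (Theorem~\ref{thm:main}). As in the original statement, the commutative semirings are arbitrary and definability is local to each node.
\item We show that $\X$-determinism, the only hypothesis on the instance that we add to the printed statement, is forced. Without it, the statement implies $\mathrm{P}=\mathrm{NP}$ (Lemma~\ref{lem:hard}, a variant of the hardness result of \citealp{wang2024}). Moreover, our theorem covers every $\X/\D$-first sd-DNNF on which bottom-up evaluation is always correct (Lemma~\ref{lem:exact}).
\end{itemize}

\section{Preliminaries}

An \emph{assignment} to a set $\mathbf{Z}$ of variables is a set containing one literal for each of them, and $\inter(\mathbf{Z})$ is the set of these assignments. Every formula $\varphi$ comes with a set of variables, and $\mods(\varphi)$ is the set of its models over those variables. Conditioning on a partial assignment $\mathbf{z}$ gives the formula $\varphi|_{\mathbf{z}}$ over the unassigned variables.

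\begin{define}[Commutative Semiring]
A \emph{commutative semiring} $(S,\oplus,\otimes,0,1)$ has commutative and associative operations $\oplus$ and $\otimes$ with neutral elements $0$ and $1$, such that $\otimes$ distributes over $\oplus$ and $0\otimes s=0$ for all $s\in S$.
\end{define}

An \emph{NNF} is a rooted directed acyclic graph whose internal nodes are and-nodes or or-nodes and whose leaves are literals or truth constants. Its size $|\T|$ counts nodes and edges. We read a node $v$ as a formula over the set $\Vars(v)$ of variables occurring at or below it. An \emph{sd-DNNF} \citep{darwiche2002} is an NNF with three properties.
\begin{description}
\item[Smoothness:] The children of an or-node have the same variables.
\item[Determinism:] No two children of an or-node have a common model.
\item[Decomposability:] No two children of an and-node have a common variable.
\end{description}

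Throughout, the variables of the circuit are partitioned into \emph{outer} variables $\X$ and \emph{inner} variables $\Y$. A node $v$ is \emph{inner} if $\Vars(v)\subseteq\Y$. In particular, truth constants are inner.

\begin{example}[Running Example]
Let $\X=\{a\}$ and $\Y=\{b,c\}$, where $a$ is a decision, $b$ is a random fact, and $c$ is derived by the rule $c\leftarrow a,b$. An sd-DNNF for this program is
\[
\T_{ex}=(a\wedge g)\vee\bigl(\neg c\wedge(\neg a\wedge h)\bigr),
\]
with the inner nodes $g=(b\wedge c)\vee(\neg b\wedge\neg c)$ and $h=b\vee\neg b$.
\end{example}

\section{Second Level Algebraic Model Counting}

We recall the problem and the procedure that is meant to solve it. We use the symbols $\oplus,\otimes,0,1$ for both semirings, since the context determines which one is meant.

\begin{define}[2AMC, \citealp{kiesel2022}]
A \emph{2AMC instance} $A$ consists of a theory $\T$ over $\X\cup\Y$, commutative semirings $S_I$ and $S_O$, labels $\alpha_I(l)\in S_I$ for inner literals and $\alpha_O(l)\in S_O$ for outer literals, and a function $t:S_I\to S_O$ with $t(0)=0$. The label of an assignment is the product of the labels of its literals. The \emph{weight} of a formula $\varphi$ over inner variables and the \emph{value} of $A$ are
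\[
w(\varphi)=\bigoplus_{\mathbf{y}\in\mods(\varphi)}\alpha_I(\mathbf{y}),
\qquad
\twoAMC(A)=\bigoplus_{\bx\in\inter(\X)}\alpha_O(\bx)\otimes t\bigl(w(\T|_{\bx})\bigr).
\]
\end{define}

\begin{example}[cont.]
To maximize expected utility, let $S_I=\mathbb{R}^2$ with coordinatewise sum and $(p,r)\otimes(q,s)=(pq,ps+qr)$, and let $S_O=(\mathbb{R}\cup\{-\infty\},\max,+,-\infty,0)$. Put $t(p,r)=r$ for $p\neq0$ and $t(0,r)=-\infty$. Label $b,\neg b,c,\neg c$ by $(\frac12,1),(\frac12,0),(1,10),(1,-2)$, and $a,\neg a$ by $-3,0$. Then $w(\T_{ex}|_a)=(1,5)$ and $w(\T_{ex}|_{\neg a})=(1,-1)$, so the value is $\max\{-3+5,\,0-1\}=2$.
\end{example}

By distributivity, $w(\varphi\wedge\psi)=w(\varphi)\otimes w(\psi)$ if $\varphi$ and $\psi$ share no variable. Also, $w(\varphi\vee\psi)=w(\varphi)\oplus w(\psi)$ if they have the same variables and share no model. One bottom-up pass therefore yields the weights of all inner nodes of an sd-DNNF \citep{kimmig2017}.

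\begin{define}[Bottom-Up Evaluation]
If $\T$ is an sd-DNNF, $\Eval(A)$ is computed as follows.
\begin{enumerate}
\item[(E1)] At each non-inner and-node with several inner children, replace these children by one new and-node that conjoins them.
\item[(E2)] Compute $w(g)$ for every inner node $g$.
\item[(E3)] Treat each inner node $g$ as a leaf of value $t(w(g))$, and give each outer literal $l$ the value $\alpha_O(l)$. Evaluate the circuit in $S_O$, with $\oplus$ at or-nodes and $\otimes$ at and-nodes.
\end{enumerate}
\end{define}

This is the procedure that \citet{kiesel2022} give for $\X$-first circuits, with (E1) added for and-nodes with more than two children. It takes time $O(|\T|)$ if semiring operations and applications of $t$ have unit cost.

\section{$\X$-Firstness Modulo Definability}

We now state the conditions under which $\Eval$ is correct. The first one concerns and-nodes.

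\begin{define}[Definability, \citealp{lagniez2016}]
An inner variable $y$ is \emph{defined} by $\X$ in a formula $\varphi$ unless two assignments to $\X\cup\Y$ satisfy $\varphi$, agree on $\X$ and differ on $y$. The set of defined inner variables is $\D(\varphi)$.
\end{define}

\begin{define}[$\X/\D$-Firstness, \citealp{kiesel2022}]
A node $u$ is \emph{pure} if it is inner or $\Vars(u)\subseteq\X\cup\D(u)$, and \emph{mixed} otherwise. An NNF is \emph{$\X/\D$-first} if, whenever a child of an and-node $v$ is mixed, every other child $u'$ of $v$ is pure and satisfies $\Vars(u')\subseteq\X\cup\D(v)$.
\end{define}

The second condition concerns or-nodes. We take it from \citet{wang2024}, but impose it only on \emph{live} nodes, those reachable from the root by a path on which all nodes are satisfiable.

\begin{define}[$\X$-Determinism]
An NNF is \emph{$\X$-deterministic} if no assignment to $\X$ is consistent with two children of a live, non-inner or-node.
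\end{define}

This holds for circuits that branch only on outer or defined variables while outer variables remain, which is how \citet{kiesel2022} explain their notion. Indeed, suppose that the children of an or-node $v$ entail pairwise inconsistent formulas over $\X\cup\D(v)$, such as the two literals of one variable. All assignments that extend a given $\bx$ and satisfy $v$ agree on $\X\cup\D(v)$, so at most one child is consistent with $\bx$.

The third condition concerns the transformation, and refers to the following values.

\begin{define}[Observable Values, \citealp{kiesel2022}]
The \emph{observable values} of $A$ are, for all $\bx\in\inter(\X)$,
\begin{enumerate}
\item[(O1)] the labels $\alpha_I(l)$ of literals over $\D(\T\wedge\bx)$, and
\item[(O2)] the weights $w(\T|_{\bx\cup\bd})$, where $\bd$ is an assignment to a subset of $\D(\T\wedge\bx)$.\footnote{The original notation can also be read as allowing subsets of $\D(\T\wedge\bx\wedge\bd)$. That reading enlarges $M(A)$ and only strengthens the hypothesis of Theorem~\ref{thm:main}, so it is covered as well.}
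\end{enumerate}
The monoid $M(A)$ consists of all finite products of observable values, including the empty product $1$.
\end{define}

\begin{example}[cont.]
The only non-inner or-node of $\T_{ex}$ branches on $a$, so $\T_{ex}$ is $\X$-deterministic. The only mixed child of an and-node is $\neg a\wedge h$, and $c$ is defined in its parent, so $\T_{ex}$ is $\X/\D$-first. Note that $c$ is not defined in $\T_{ex}$ as a whole. Every element of $M(A)$ is $(0,0)$ or of the form $(1,r)$, and $t$ is a homomorphism on such pairs. It is not one on all of $S_I$, since $t(\alpha_I(b)\otimes\alpha_I(c))=6\neq1+10$.
\end{example}

\begin{theorem}[Tractable 2AMC with $\X$-deterministic $\X/\D$-first sd-DNNFs]\label{thm:main}
Let $A$ be a 2AMC instance such that
\begin{itemize}
\item $\T$ is an $\X$-deterministic $\X/\D$-first sd-DNNF, and
\item $t$ is a homomorphism on $M(A)$, that is, $t(1)=1$ and $t(m\otimes m')=t(m)\otimes t(m')$ for all $m,m'\in M(A)$.
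\end{itemize}
Then $\twoAMC(A)=\Eval(A)$. Hence the value of $A$ can be computed in time $O(|\T|)$ if semiring operations and applications of $t$ have unit cost.
\end{theorem}

\begin{proof}
Step (E1) preserves the hypotheses: old nodes keep their meaning and their variables, and each new node is decomposable, is pure, has only pure children, and has just the variables of the children it replaces. So we assume that it has been carried out, and we view inner nodes as leaves.

\smallskip\noindent\emph{Multiplying out.}
A \emph{proof tree} is obtained by unfolding $\T$ from the root, keeping one child of each or-node and all children of each and-node. By smoothness and decomposability, each variable occurs in exactly one leaf of the tree. Its leaves are thus the literals of an assignment $\bx\in\inter(\X)$ and some inner nodes $g_1,\dots,g_k$. Distributivity, in Boolean logic and in $S_O$, gives
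\begin{align}
\T&\equiv\bigvee_{\text{proof trees}}\bx\wedge g_1\wedge\dots\wedge g_k,\label{eq:logic}\\
\Eval(A)&=\bigoplus_{\text{proof trees}}\alpha_O(\bx)\otimes t(w(g_1))\otimes\dots\otimes t(w(g_k)).\label{eq:eval}
\end{align}
We discard the trees with an unsatisfiable $g_i$. As $t(0)=0$, both equations still hold. In each remaining tree, truth propagates upwards from the leaves:
\begin{equation}
\text{$\bx$ together with any models of $g_1,\dots,g_k$ satisfies every node of the tree.}\tag{$*$}
\end{equation}
Two different trees keep different children of some common or-node, so by $(*)$ and $\X$-determinism they have different assignments $\bx$. By \eqref{eq:logic}, therefore, $\T|_{\bx}\equiv g_1\wedge\dots\wedge g_k$ if $\bx$ has a tree. Otherwise $\T|_{\bx}$ is unsatisfiable, and $\bx$ contributes $0$ to $\twoAMC(A)$. Comparing \eqref{eq:eval} with the definition of $\twoAMC(A)$, it remains to prove for each tree that
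\begin{equation}
t(w(g_1))\otimes\dots\otimes t(w(g_k))=t\bigl(w(g_1)\otimes\dots\otimes w(g_k)\bigr).\label{eq:hom}
\end{equation}
For this it suffices that every $w(g_i)$ lies in $M(A)$.

\smallskip\noindent\emph{At most one $g_i$ has several models.}
Suppose that two models of $g_i$ differ on $y$ and two models of $g_j$ differ on $y'$, where $i\neq j$. By $(*)$, neither $y$ nor $y'$ is defined in any node of the tree. The paths to $g_i$ and $g_j$ part at an and-node $v$, through children $u$ and $u'$ with $y\in\Vars(u)$ and $y'\in\Vars(u')$. By (E1), one of these children, say $u$, is not inner. As it contains $y$, it is mixed. Now $\X/\D$-firstness gives $y'\in\D(v)$, a contradiction.

\smallskip\noindent\emph{Every $w(g_i)$ lies in $M(A)$.}
Number the leaves so that $g_2,\dots,g_k$ have one model each, and let $\bd$ be the union of these models. Since $\T\wedge\bx$ entails $\bd$, the variables of $\bd$ lie in $\D(\T\wedge\bx)$. Hence $w(g_2),\dots,w(g_k)$ are products of labels that are observable by (O1), and $w(g_1)=w(\T|_{\bx\cup\bd})$ is observable by (O2).
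\end{proof}

\begin{example}[cont.]
The circuit $\T_{ex}$ has two proof trees, with leaves $a,g$ and $\neg a,\neg c,h$. In the second, only $h$ has several models. As $w(g)=(1,5)$ and $w(h)=(1,1)$, Equation~\eqref{eq:eval} reads $\max\{-3+5,\;0-2+1\}=2$.
\end{example}

Definability enters only the analysis, so the evaluation never has to test it. If $t$ is a homomorphism on all of $S_I$, then \eqref{eq:hom} is immediate and the proof ends after multiplying out. This recovers the observation of \citet{wang2024} that firstness is unnecessary in that case.

\section{The Need for $\X$-Determinism}

The printed statement of \citet[Theorem~12]{kiesel2022} claims polynomial time under the hypotheses of Theorem~\ref{thm:main} without $\X$-determinism. We do not prove that statement, and the next lemma shows that it is false unless $\mathrm{P}=\mathrm{NP}$. The gap in the definition was discovered by \citet[Theorem~7]{wang2024}. Our variant uses a homomorphic $t$ and fixed finite semirings, so that the condition on $t$ and the unit cost assumption both hold.

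\begin{lemma}[Hardness without $\X$-Determinism]\label{lem:hard}
There are fixed three-element commutative semirings $S_I,S_O$ and a homomorphism $t$ of their multiplicative monoids for which 2AMC is NP-hard on $\X/\D$-first sd-DNNFs with one inner variable.
\end{lemma}

One may still ask whether a weaker condition on the circuit would keep bottom-up evaluation correct. None does.

\begin{lemma}[Failure without $\X$-Determinism]\label{lem:exact}
For every sd-DNNF $\T$ that is not $\X$-deterministic, there is a 2AMC instance $A$ with theory $\T$ such that $t$ is a homomorphism of the multiplicative monoids and $\Eval(A)\neq\twoAMC(A)$.
\end{lemma}

Both lemmas are proved in Appendix~\ref{sec:appendix}. The proof of Theorem~\ref{thm:main} uses neither.

\section{Conclusion}

The tractability of 2AMC modulo definability rests on two facts about satisfiable proof trees. By $\X$-determinism, each outer assignment has at most one such tree. By $\X/\D$-firstness, at most one leaf of that tree has several models, so the weights of its inner leaves are products of observable values. Together with Lemma~\ref{lem:exact}, this gives a characterization: bottom-up evaluation of an $\X/\D$-first sd-DNNF is correct for all instances in which $t$ is a homomorphism on $M(A)$ if and only if the circuit is $\X$-deterministic.

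\appendix
\section{Omitted Proofs}\label{sec:appendix}

\begin{proof}[Proof of Lemma~\ref{lem:hard}]
Obtain $S_I$ from $(\mathbb{N},+,\cdot,0,1)$ and $S_O$ from $(\mathbb{N},\max,\cdot,0,1)$ by identifying all numbers greater than $1$ with $2$. Let $t$ be the identity on $\{0,1,2\}$, and let all labels be $1$.

We use the folklore reduction that shows the hardness of conjoining two decision diagrams. Given a CNF $\varphi$ with three literals per clause, replace each occurrence of a variable by a fresh copy, and let $\X$ be the set of copies. Let $F$ be the conjunction of the resulting clauses, each written as the disjunction of its seven models. Let $G$ be the conjunction, over the variables $z$ of $\varphi$, of the formulas ``all copies of $z$ are true or all copies of $z$ are false''. Both are sd-DNNFs over $\X$ of linear size, and $F\wedge G$ is satisfiable exactly if $\varphi$ is. With $\Y=\{y\}$, put
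\[
\T=(y\wedge F)\vee(\neg y\wedge G).
\]
This is an sd-DNNF. It is $\X/\D$-first because every child of an and-node is pure. The weight $w(\T|_{\bx})$ counts how many of $F$ and $G$ are satisfied by $\bx$. Hence the value of the instance is $2$ if and only if $\varphi$ is satisfiable.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:exact}]
Let $S_I=(\{0,1\},\vee,\wedge,0,1)$ and $S_O=(\mathbb{N},+,\cdot,0,1)$, let $t$ be the inclusion, and let all labels be $1$. Call a proof tree satisfiable if all its leaves are. Equations \eqref{eq:logic} and \eqref{eq:eval} hold for every sd-DNNF. They show that $\Eval(A)$ counts the satisfiable proof trees, whereas $\twoAMC(A)$ counts the distinct outer assignments of these trees. It thus suffices to find two satisfiable trees with the same outer assignment.

Let $v$ be a live, non-inner or-node with two children $u,u'$ that are consistent with the same $\bx\in\inter(\X)$. Step (E1) does not affect this situation. Build a proof tree by following a path of satisfiable nodes from the root to $v$. In the branches that leave this path above $v$, keep a satisfiable child of every or-node. At $v$, keep $u$, fix an assignment that extends $\bx$ and satisfies $u$, and below $u$ always keep the child that it satisfies. Build a second tree by changing only the part below $v$, using $u'$ in the same way. The two trees are different and satisfiable. Their outer literals below $v$ are those of $\bx$ over $\X\cap\Vars(v)$, and their other outer literals coincide by construction.
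\end{proof}

\end{document}
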